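\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\rme}{\textnormal{e}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Inhibitory binding neuron with delayed feedback.
A short proof of non-Markovian firing under Poisson stimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spike train shows when a neuron fires, but hides the position of the impulse in its feedback line. Kravchuk and Vidybida proved that, as a result, the inter-spike intervals (ISIs) form no Markov chain of finite order. Their model is a Poisson-driven binding neuron with threshold 2 and an inhibitory feedback line whose delay $\Delta$ is shorter than the neuron's memory. Their proof integrates over the stationary state of the line and locates the jumps of a multidimensional density.

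We give a short proof which needs neither step. An ISI longer than $\Delta$ reveals the state of the line. If it is followed by any number of ISIs of total duration $\sigma<\Delta$, then the next ISI exceeds $\Delta$ with probability $\rme^{-\lambda\Delta}(1+\lambda\sigma)(1+\lambda(\Delta-\sigma))$, where $\lambda$ is the input intensity. This depends on the oldest of the short ISIs, and the theorem follows. A second short argument shows that the conditional density $P(t_{n+1}\mid t_n,\ldots,t_0)$ depends on $t_0$ for each $n\ge0$. It applies to a binding neuron with any threshold of at least 2 and any positive delay.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

Impulses need time to travel along axons, so part of the state of a neural network is always in transit. A record of firing moments does not display this part. It can be inferred only from earlier firings, and for this reason old inter-spike intervals (ISIs) may help to predict new ones. Dependence between ISIs is indeed seen in experiments. Auditory-nerve spike trains are not renewal \cite{Lowen}, and for some electrosensory afferents a Markov description needs order at least seven \cite{Ratnam}.

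That delayed feedback alone can exclude every finite Markov order was proven by Vidybida and Kravchuk for the binding neuron with threshold 2, first with excitatory feedback \cite{VK} and then with inhibitory feedback \cite{KV}. The latter theorem is our subject. Its proof introduces a Markov chain of pairs (ISI, state of the line) and uses the stationary distribution of the line, computed in \cite{PartI}. The joint density of $n+2$ ISIs is written as a sum of $n+2$ integrals, and their continuity is examined in order to isolate a jump whose position involves the oldest ISI. Vidybida later removed the auxiliary chain and treated whole classes of excitatory \cite{V15} and inhibitory \cite{V18} neurons. The proof in \cite{V18} is the simplest earlier one known to us. It retains the stationary distribution, the splitting into $n+2$ integrals and the analysis of their jumps.

In this paper, we avoid these steps by conditioning on a history which begins with one \emph{long} ISI. After such an ISI the state of the line is known, and nothing is left to integrate. The theorem of \cite{KV} then reduces to the fact that a quadratic polynomial is not constant.

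The ingredients have precedents. That a long ISI resets the line was noticed in \cite[Sec.~5]{KV}, where it is used to evaluate the densities conditioned on one and on two ISIs. The density of a run of short ISIs starting from a freshly loaded line appears inside the integrals of \cite{V15,V18}. In the theory of hidden Markov processes, an observation which reveals the hidden state is called a synchronizing word, and its relation to the Markov order is well known for finite-state sources \cite{James,Travers}. Our contribution is to base the proof for all orders on the reset, and to replace the analysis of densities by the probability of a single event.

\section{The object under consideration}

\subsection{Binding neuron model}

We use the model of \cite{KV}. The binding neuron (BN) receives excitatory impulses from a Poisson stream of intensity $\lambda>0$ and keeps each of them for a time $\tau>0$. As soon as it holds $N_0$ impulses, it fires and becomes empty.

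Two standard properties of the Poisson stream are used. First, the numbers of impulses in disjoint bounded Borel sets are independent, and the number in a set $B$ has the Poisson distribution with mean $\lambda|B|$, where $|B|$ is the Lebesgue measure. Second, the stream after a finite stopping time is a Poisson stream of the same intensity, independent of the past.

\subsection{Feedback line action}
\label{sec:line}

The feedback line has room for one impulse. An output impulse enters the line if it is free, and otherwise does not affect it. After a delay $\Delta>0$ the impulse leaves the line and erases everything stored in the BN. It has no further effect. Coincidences of this moment with an input impulse have probability zero and are ignored.

Denote the successive ISIs by $T_0,T_1,\ldots$. When $T_k$ begins, the line is occupied. Let $S_k\in\,]0;\Delta]$ be the time its impulse still has to travel, called the time to live. The rules above say that
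\begin{equation}
\label{rec}
S_{k+1}=
\begin{cases}
S_k-T_k, & T_k<S_k,\\
\Delta, & T_k\ge S_k.
\end{cases}
\end{equation}
The initial value $S_0$ is independent of the subsequent input and may have any distribution. The stationary regime studied in \cite{KV} is one particular choice of that distribution.

Firing moments are stopping times, and the line is reloaded only at these moments. This gives the following description of an ISI.
\begin{itemize}
\item[(R)] Given $S_0,T_0,\ldots,T_{k-1}$, which determine $S_k$ by (\ref{rec}), the ISI $T_k$ is the first firing time of an initially empty BN which receives a fresh Poisson stream and is emptied once, at time $S_k$.
\end{itemize}
This time is almost surely finite, because after $S_k$ some window shorter than $\tau$ will receive $N_0$ impulses.

\section{Statement of the problem}

\begin{definition}
\label{def}
The sequence $\{T_k\}$ is a Markov chain of order at most $n$, $n\ge0$, if for every $m>n$ the conditional distribution of $T_m$ given $T_0,\ldots,T_{m-1}$ is almost surely equal to a function of $T_{m-n},\ldots,T_{m-1}$ alone. For $n=0$, this means that it is non-random.
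\end{definition}

In \cite{KV} the Markov property is written as an identity between conditional densities. That identity implies the property in Definition~\ref{def}, so it is enough to disprove the latter. The main theorem of \cite{KV} is the stationary case of the following statement.

\begin{theorem}
\label{theo}
Let $N_0=2$ and $0<\Delta<\tau$. For any $\lambda>0$ and any distribution of $S_0$, there is no finite $n$ for which $\{T_k\}$ is a Markov chain of order at most $n$.
\end{theorem}

The proof in \cite{KV} also shows that the Markov property fails already at $m=n+1$. In terms of densities, the identity
\begin{equation}
\label{nec}
P(t_{n+1}\mid t_n,\ldots,t_1,t_0)=P(t_{n+1}\mid t_n,\ldots,t_1)
\end{equation}
is false. We recover this refinement too, and include the higher thresholds, which were examined in \cite{KV} by simulation.

\begin{theorem}
\label{theo2}
Let $N_0\ge2$ and $\lambda,\tau,\Delta>0$, and let $S_0$ have any distribution. For each $n\ge0$, the conditional distribution of $T_{n+1}$ given $T_0,\ldots,T_n$ is not almost surely equal to any function of $T_1,\ldots,T_n$ alone.
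\end{theorem}

Theorem~\ref{theo} is proven in Section~\ref{sec:main}, and Theorem~\ref{theo2} in Section~\ref{sec:sharp}.

\section{Main calculations}
\label{sec:main}

\subsection{Proof outline}

The proof of Theorem~\ref{theo} has two steps.
\begin{itemize}
\item \emph{Step 1.} Find the probability that an ISI exceeds $\Delta$, given the time to live at its beginning.
\item \emph{Step 2.} Read off the time to live after one long and $n+1$ short ISIs, and substitute it.
\end{itemize}
Conditional probabilities are defined only up to events of probability zero, so we must know that the chosen histories are not negligible. The following routine lemma ensures this. It holds for all $N_0$, $\tau$ and $\Delta$.

\begin{lemma}
\label{lemma}
Let $m\ge0$ and let $B\subset\,]0;\infty[^{\,m+1}$ be a Borel set. The event $(T_0,\ldots,T_m)\in B$ has positive probability if and only if $|B|>0$. This is true for each fixed value of $S_0$, and hence for each distribution of $S_0$.
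\end{lemma}

The proof is given in the Appendix.

\subsection{Probability of a long ISI}

Let $N_0=2$, $\Delta<\tau$ and $S_k=s$. No stored impulse expires during the first $\Delta$ units of time of an ISI. Therefore $T_k>\Delta$ exactly when the input brings at most one impulse in $]0;s]$ and at most one in $]s;\Delta]$. These two events are independent, and (R) gives
\begin{equation}
\label{long}
\Pr(T_k>\Delta\mid S_0,T_0,\ldots,T_{k-1})
=\rme^{-\lambda\Delta}\,(1+\lambda S_k)\bigl(1+\lambda(\Delta-S_k)\bigr).
\end{equation}

\subsection{Dependence on a remote ISI}
\label{sec:remote}

Fix $n\ge0$, put $\sigma=t_1+\dots+t_{n+1}$, and consider the nonempty open set
\[
D=\bigl\{(t_0,\ldots,t_{n+1})\in\,]0;\infty[^{\,n+2}\ \big|\ t_0>\Delta,\ \sigma<\Delta\bigr\}.
\]
Suppose that the first $n+2$ ISIs form a point of $D$. Since $t_0>\Delta\ge S_0$, rule (\ref{rec}) gives $S_1=\Delta$. Since $\sigma<\Delta$, it then gives $S_2=\Delta-t_1$, and so on up to $S_{n+2}=\Delta-\sigma$. This value does not involve $S_0$. Hence, by (\ref{long}), on $D$ we have
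\begin{equation}
\label{key}
\Pr(T_{n+2}>\Delta\mid t_{n+1},\ldots,t_0)
=\rme^{-\lambda\Delta}\,(1+\lambda\sigma)\bigl(1+\lambda(\Delta-\sigma)\bigr).
\end{equation}

If $\{T_k\}$ were a Markov chain of order at most $n$, then, by Lemma~\ref{lemma}, the right-hand side of (\ref{key}) would equal some function $\varphi(t_2,\ldots,t_{n+1})$ at Lebesgue-almost every point of $D$. But with the other variables fixed, it is a polynomial of degree two in $t_1$, so equality holds for at most two values of $t_1$. By Fubini's theorem it holds only on a set of measure zero, whereas $|D|>0$. This proves Theorem~\ref{theo}. \qed

\section{Further cases}

\subsection{Conditioning on $n+1$ ISIs, for any threshold $N_0\ge2$}
\label{sec:sharp}

To prove Theorem~\ref{theo2}, we replace formula (\ref{long}) by the fact that inhibition postpones firing. Let $G(r)$ be the probability that an initially empty BN without feedback does not fire in $]0;r]$. Let $G(r\mid s)$ be the same probability for a BN which is emptied at time $s>0$. Then
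\begin{equation}
\label{comp}
G(r\mid s)=G(r)\ \text{ for } 0<r\le s,
\qquad
G(r\mid s)>G(r)\ \text{ for } r>s.
\end{equation}
The equality is clear. For the inequality, feed both neurons with the same input. Until the first one fires, the second holds a subset of its impulses, and so cannot fire earlier. Now take $0<\varepsilon<\min(s,\,r-s,\,\tau/2)$. With positive probability, the whole input in $]0;r]$ consists of one impulse in $]s-\varepsilon;s[$ and $N_0-1$ impulses in $]s;s+\varepsilon[$. The first neuron then fires in $]0;r]$, and the second does not, since $N_0\ge2$. This proves (\ref{comp}).

Fix $n\ge0$ and put $R=\Delta-(T_1+\dots+T_n)$. Define
\[
X=G(R\mid S_{n+1})-G(R)\ \text{ if } R>0,
\qquad X=0\ \text{ otherwise}.
\]
By (\ref{comp}), $X\ge0$. Rule (\ref{rec}) gives two more facts.
\begin{itemize}
\item[(i)] If $T_0>\Delta$, then $X=0$. Indeed, either $R\le0$ or $S_{n+1}=R$.
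\item[(ii)] If $T_0+\dots+T_n<S_0$, then $X>0$. Indeed, in this case $0<S_{n+1}=S_0-(T_0+\dots+T_n)<R$.
\end{itemize}
The event in (ii) has positive probability by Lemma~\ref{lemma}, so $\E X>0$.

By (R), on the event $R>0$ we have
\[
\E(X\mid T_0,\ldots,T_n)=\Pr(T_{n+1}>R\mid T_0,\ldots,T_n)-G(R).
\]
Suppose that Theorem~\ref{theo2} fails for this $n$. As $R$ does not involve $T_0$, it follows that $\E(X\mid T_0,\ldots,T_n)=\psi(T_1,\ldots,T_n)$ almost surely, for some Borel function $\psi$ (a constant if $n=0$). By (i), $\psi(T_1,\ldots,T_n)=0$ almost surely on the event $T_0>\Delta$. By Lemma~\ref{lemma}, $\psi$ then vanishes Lebesgue-almost everywhere, and hence $\psi(T_1,\ldots,T_n)=0$ almost surely. Thus $\E X=0$, a contradiction. \qed

\medskip
The condition $N_0\ge2$ is necessary. For $N_0=1$ the output coincides with the Poisson input.

\subsection{Other neuronal models}
\label{sec:other}

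The argument of Section~\ref{sec:remote} also excludes a finite Markov order for the class of neurons treated in \cite{V18}. Keep the Poisson input and the line of Section~\ref{sec:line}. Replace the BN by a deterministic neuron which both firing and inhibition return to the same resting state. Assume that its ISI density without feedback, $p^0$, is continuous on $[0;\infty[$, with $p^0(0)=0$ and $p^0(t)>0$ for $t>0$. Then (R) holds with ``at rest'' in place of ``empty'', and, as in \cite{V18}, an ISI with time to live $s$ has the density
\[
F(t\mid s)=
\begin{cases}
p^0(t), & 0<t<s,\\
p^0(t-s)\int_s^\infty p^0(u)\,\textnormal{d}u, & t>s.
\end{cases}
\]
It is positive for $t\ne s$, so Lemma~\ref{lemma} follows by the induction in the Appendix.

Different values $s<s'$ give different distributions, because $F(t\mid s)\to0$ and $F(t\mid s')\to p^0(s)>0$ as $t\downarrow s$. On $D$, the conditional density of $T_{n+2}$ is $F(\,\cdot\mid\Delta-\sigma)$. With the other variables fixed, it therefore agrees with a distribution depending only on $t_2,\ldots,t_{n+1}$ for at most one value of $t_1$. Fubini's theorem finishes the proof as before.

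\section{Conclusions and discussion}

The absence of a finite Markov order in this model has an elementary cause. Any number of ISIs can fit into one passage of an impulse along the line, and their sum determines when the inhibition arrives. A long ISI placed in front of them marks the start of the passage. For this reason the proof needs no information about the stationary regime, not even its existence.

Formula (\ref{key}) also measures the effect for $N_0=2$ and $\Delta<\tau$. If the last $n$ ISIs have total duration below $\Delta/2$, then varying $t_1$ alone within $D$ moves the conditional probability over an interval of length $(\lambda\Delta)^2\rme^{-\lambda\Delta}/4$, whatever $n$ is. Such histories become rare as $n$ grows, so this does not exclude good approximation on average by Markov chains of high order.

\appendix
\section{Proof of Lemma \ref{lemma}}

Fix the value of $S_0$. Consider first a single ISI $T_k$, conditioned on the preceding ones, with $S_k=s$. Count time from its beginning, and let $A\subset\,]0;\infty[$ be a Borel set.

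If $|A|=0$, then almost surely no input impulse falls in $A$. The BN fires only at input moments, so $T_k\notin A$. If $|A|>0$, choose an interval $J\subset\,]0;\infty[$, shorter than $\tau$ and not containing $s$, with $|A\cap J|>0$. With positive probability, the input up to the end of $J$ consists of exactly $N_0$ impulses, all in $A\cap J$. The last of them triggers the BN, so $T_k\in A$. Thus, for every past, $T_k\in A$ has positive conditional probability if and only if $|A|>0$.

This proves the lemma for $m=0$. For $m>0$, it shows that $(T_0,\ldots,T_m)\in B$ has probability zero if and only if the section of $B$ at $(T_0,\ldots,T_{m-1})$ almost surely has measure zero. By induction, this means that Lebesgue-almost all sections have measure zero, that is, $|B|=0$. \qed

\begin{thebibliography}{9}

\bibitem{Lowen}
S.~B. Lowen, M.~C. Teich, Auditory-nerve action potentials form a nonrenewal point process over short as well as long time scales, J. Acoust. Soc. Am. 92 (1992) 803--806.

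\bibitem{Ratnam}
R.~Ratnam, M.~E. Nelson, Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals, J. Neurosci. 20 (2000) 6672--6683.

\bibitem{VK}
A.~K. Vidybida, K.~G. Kravchuk, Delayed feedback makes neuronal firing statistics non-Markovian, Ukr. Mat. Zh. 64 (12) (2012) 1587--1609.

\bibitem{KV}
K.~G. Kravchuk, A.~K. Vidybida, Firing statistics of inhibitory neuron with delayed feedback. II. Non-Markovian behavior, arXiv:1210.3229 (2012).

\bibitem{PartI}
A.~K. Vidybida, K.~G. Kravchuk, Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI probability density, arXiv:1107.3410 (2011).

\bibitem{V15}
A.~K. Vidybida, Activity of any neuron with delayed feedback stimulated with Poisson stream is non-Markov, arXiv:1503.03312 (2015).

\bibitem{V18}
A.~K. Vidybida, Fast Cl-type inhibitory neuron with delayed feedback has non-Markov output statistics, J. Phys. Stud. 22 (4) (2018) 4801; arXiv:1508.04624.

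\bibitem{James}
R.~G. James, J.~R. Mahoney, C.~J. Ellison, J.~P. Crutchfield, Many roads to synchrony: natural time scales and their algorithms, arXiv:1010.5545 (2010).

\bibitem{Travers}
N.~F. Travers, J.~P. Crutchfield, Exact synchronization for finite-state sources, arXiv:1008.4182 (2010).

\end{thebibliography}

\end{document}
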